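# Ultimate Boundedness of Lossless Droop Controlled Microgrids within a Logarithmic Factor of the Static Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider lossless inverter microgrids with constant voltage magnitudes, controlled by frequency droop and decentralised leaky integral secondary loops. The power injection errors may vary arbitrarily in time within given limits. Fix a limit $\gamma<\pi/2$ on the line angles and an operating point strictly inside it, and let $r^*$ be the margin of the static power flow to that limit. We show that, on every connected network, (i) trajectories starting in an explicit region respect the limit and are ultimately bounded if the fluctuation amplitude is below $r^*/\Lambda$, whereas any amplitude above $r^*$ can force every trajectory to violate the limit, and (ii) the ultimate bound on the power injections is optimal within the same factor $\Lambda$. For $n$ identical inverters, $\Lambda=O(\log(n\,a_{\max}/a_{\min}))$, where $a_{\max}/a_{\min}$ is the spread of the line strengths. The implied constant is large, but depends only on $\gamma$ and not on the gains. For unequal inverters, $\Lambda$ also depends on their ratings and gain mismatch. A family of paths shows that the order $\log n$ cannot be improved.

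## I. Introduction

An islanded microgrid must absorb the fluctuations of its own loads and renewable sources. Its frequency is commonly regulated in two layers [1]. Primary droop control shares active power among the inverters, and secondary control reduces the resulting frequency offset. A basic question is how large the fluctuations may be before the controlled network loses synchronism.

Synchronous states under droop control were analysed in [2], and the communication-free secondary loop considered here was studied in [3]. For identical gains, Heidari, Seron and Braslavsky [4] proved regional ultimate boundedness under a contractivity condition on the modal components of the injection errors, and they developed this approach in [5]. Weitenberg et al. [6] allowed unequal gains and inertia, and obtained local exponential stability and input-to-state stability with restrictions.

For time-varying injections in related models, a sharp threshold is known on uniform complete graphs [7]. On general graphs there are conditions involving the algebraic connectivity [8] and, closest in purpose to this paper, a numerical small-gain test [9]. To our knowledge, none of the tests for general networks comes with a bound on its distance from necessity. The natural benchmark is the static power flow, whose solvability has been studied extensively [10]–[12]. In networks with inertia, resonance can push the dynamic limit well below the static one [13].

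In this paper we show that, for the lossless inertia-free model of [4], the two limits differ by at most a logarithmic factor. Our first contribution is an estimate that compares the increments of a nonlinear network over time steps $h$ and $2h$. Our main contribution, Theorem III.4, uses it to strengthen the ultimate boundedness theorem of [4] in three ways.

- The condition on the injection errors is necessary for keeping the line angles within $\gamma<\pi/2$, up to an explicit factor $\Lambda$. The ultimate bound on the injections is optimal up to the same factor.
- The errors need only be measurable, and the nominal point may be any operating point strictly within the angle limit.
- The gains may be unequal. They enter $\Lambda$ only through their mismatch between buses, so no time-scale separation is involved.

Theorem IV.2 shows that the logarithm is unavoidable. We also exhibit networks on which our condition admits errors larger than those of [4] by a factor $n/\mathrm{polylog}\,n$. The results are regional and concern scaling with network size. We have not optimised the constant, and on small networks the tests of [4], [9] can admit larger errors.

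Several ingredients are classical. Passing to convex functions of a solution is a device of Moser [14], and estimating time translates by testing with the solution itself is familiar from [15]. Logarithmic losses in maximum-norm regularity are known for discretised linear heat equations [16]. Our lower bound adapts the standard example of a heat polynomial multiplied by a logarithm; compare [17].

*Notation and Definitions:* The network is a connected graph with $n\ge2$ buses, incidence matrix $B$ and line strengths $a_{ij}=a_{ji}$, written $a_l>0$ for line $l$. Its Laplacian is $L=B\,\mathrm{diag}(a_l)B^T$. All Laplacians below are symmetric with nonnegative weights. Bus $i$ has a rating $w_i>0$, and
$$W=\mathrm{diag}(w_i),\qquad \|f\|_w=\max_i|f_i|/w_i,\qquad \operatorname{osc}f=\max_i f_i-\min_i f_i .$$
The all-ones vector is $\mathbf 1$, and $f$ is *balanced* if $\mathbf 1^Tf=0$. For a function of time, $z^h(t)=z(t)-z(t-h)$. Relations involving derivatives hold almost everywhere.

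## II. Decentralised Droop Control Model

We take the closed loop of [4] with bus-dependent gains $d_i,k_i,\epsilon_i>0$:
$$d_i\dot\theta_i=P_i^*(t)-P_{e,i}(\theta)-p_i,\qquad k_i\dot p_i=\dot\theta_i-\epsilon_ip_i, \tag{1}$$
$$P_{e,i}(\theta)=\sum_j a_{ij}\sin(\theta_i-\theta_j).$$
Here $\theta_i\in\mathbb R$ is the phase, $p_i$ the secondary input, and $P_i^*$ the injection error, that is, setpoint minus load. Fix $\gamma\in(0,\pi/2)$ and let
$$\mathcal C=\{\theta:\|B^T\theta\|_\infty\le\gamma\}.$$
This set is compact modulo $\mathbf 1$. Put $c_i=1/k_i$, $g_i=1/\epsilon_i$ and $\tau_i=k_i/\epsilon_i$. Given a constant nominal error $P^0$, define
$$\omega^0=\frac{\sum_iP_i^0}{\sum_i(d_i+g_i)},\qquad p_i^0=g_i\omega^0 .$$

**Assumption II.1.** There is $\theta^0$ in the interior of $\mathcal C$ with $P_{e,i}(\theta^0)=P_i^0-(d_i+g_i)\omega^0$ for all $i$.

This is the usual security assumption [6], and it is in force throughout. We call $P^*$ *$\delta$-admissible* if it is measurable and $\|P^*(t)-P^0\|_w\le\delta$ for all $t$.

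Let $d,c,g$ be the minima over $i$ of $d_i/w_i$, $c_i/w_i$, $g_i/w_i$, and set $\mu=d+g$. The *gain mismatch* is the least $\chi\ge1$ such that
$$d\le d_i/w_i\le\chi d,\qquad c\le c_i/w_i\le\chi c,\qquad g\le g_i/w_i\le\chi g \tag{2}$$
for all $i$. With $\lambda_2$ the smallest nonzero eigenvalue of $W^{-1}L$, define
$$\nu=\frac{\sum_iw_i}{\min_iw_i},\qquad \alpha=\max_i\frac{L_{ii}}{w_i},\qquad R=\frac{2+\ln\nu}{\lambda_2\cos\gamma},$$
$$\Lambda_0=\frac{\ln(800\chi^4\nu\alpha R)}{\sqrt{\cos\gamma}},\qquad \Lambda=1000\,\chi^2\Lambda_0. \tag{3}$$
Since $\lambda_2\le2\alpha$, we have $\alpha R\ge1$ and $\Lambda_0>7$.

**Remark II.2.** For identical gains and $w_i=1$, we have $\chi=1$, $\nu=n$, $\alpha\le na_{\max}$ and $\lambda_2\ge a_{\min}/n^2$, where $a_{\max},a_{\min}$ are the extreme line strengths. Hence $\Lambda\le C_\gamma\ln(n\,a_{\max}/a_{\min})$, with $C_\gamma$ depending only on $\gamma$.

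The static power flow enters through the sets and the margin
$$\Theta(r)=\{\theta\in\mathcal C:\|P_e(\theta)-P_e(\theta^0)\|_w\le r\},\qquad r^*=\min_{\theta\in\partial\mathcal C}\|P_e(\theta)-P_e(\theta^0)\|_w. \tag{4}$$
For $\theta,\theta'\in\mathcal C$, averaging the Jacobian along the segment between them gives
$$P_e(\theta)-P_e(\theta')=L(\theta,\theta')(\theta-\theta'), \tag{5}$$
where $L(\theta,\theta')$ is a continuously varying Laplacian with weights in $[a_l\cos\gamma,a_l]$.

**Lemma II.3** (*Properties of the static power flow*).

(a) For $\theta,\theta'\in\mathcal C$, $\operatorname{osc}(\theta-\theta')\le R\|P_e(\theta)-P_e(\theta')\|_w$. In particular, $r^*\ge(\gamma-\|B^T\theta^0\|_\infty)/R>0$.

(b) The margin $r^*$ is the largest $r$ such that every balanced $f$ with $\|f-P_e(\theta^0)\|_w<r$ equals $P_e(\theta)$ for some $\theta$ in the interior of $\mathcal C$.

*Proof.* (a) Let $\Gamma=W^{-1}L(\theta,\theta')$ and $f=\Gamma(\theta-\theta')$, so that $\sum_iw_if_i=0$. The matrix $e^{-t\Gamma}$ is stochastic and self-adjoint for the inner product weighted by $W$. The spectral gap of $\Gamma$ is at least $\lambda=\lambda_2\cos\gamma$. Therefore
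$$\|e^{-t\Gamma}f\|_\infty\le\min\{1,\sqrt\nu\,e^{-\lambda t}\}\|f\|_\infty .$$
Up to a multiple of $\mathbf 1$, $\theta-\theta'=\int_0^\infty e^{-t\Gamma}f\,dt$. This integral has maximum norm at most $R\|f\|_\infty/2$.

(b) By (a), $P_e$ is injective on $\mathcal C$ modulo $\mathbf 1$. By the inverse function theorem, it maps the interior onto an open set of balanced vectors, whose boundary lies in $P_e(\partial\mathcal C)$. The open ball of balanced vectors of radius $r^*$ about $P_e(\theta^0)$ is connected and misses this boundary, so it lies in that open set. By injectivity, the injection attaining the minimum in (4) has no interior preimage. ∎

We now change coordinates. Let
$$x=\theta-\theta^0-\omega^0t\mathbf 1,\qquad \tilde p=p-p^0,\qquad y_i=x_i-k_i\tilde p_i,$$
and put $\tilde P=P^*-P^0$ and $N(x)=P_e(\theta^0+x)-P_e(\theta^0)$. Then (1) becomes
$$d_i\dot x_i+c_i(x_i-y_i)+N_i(x)=\tilde P_i,\qquad g_i\dot y_i=c_i(x_i-y_i). \tag{6}$$
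This is a first-order network on $2n$ nodes, in which each controller is a node of mass $g_i$ joined to its bus by a linear link of weight $c_i$. The variable $\tilde p_i=c_i(x_i-y_i)$ obeys the stable scalar equation
$$\frac{d_i}{c_i}\dot{\tilde p}_i+\frac{d_i+g_i}{g_i}\tilde p_i=\tilde P_i-N_i(x). \tag{7}$$

## III. Stability Analysis

The aim is to bound $N(x)$ by $\Lambda\delta$ while the phases stay in $\mathcal C$. The static margin will then prevent them from leaving. We first prove a general estimate on increments, apply it to solutions defined for all past time, and finally treat initial conditions.

### A. Comparison of Time Scales

**Lemma III.1.** Let $m_j>0$ be masses on a finite node set, and write $\|\xi\|^2=\sum_jm_j\xi_j^2$. Let $z$ be a Lipschitz vector function on $(-\infty,0]$. Let $\sigma,h_*>0$ and $H=2^Jh_*$, with $J\ge0$ an integer. Suppose that for each $h=2^ih_*$, $0\le i<J$, there are numbers $b_j\ge0$ and Laplacians $\mathcal L(t)$, continuous in $t$, such that for all $s,t,\xi,j$:

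1. $\cos\gamma\;\xi^T\mathcal L(s)\xi\le\xi^T\mathcal L(t)\xi$;
2. $|m_j\dot z_j^h+(\mathcal L(t)z^h)_j|\le b_j$;
3. $\sum_jb_j\xi_j^2\le\sigma\big(\|\xi\|^2+h\,\xi^T\mathcal L(t)\xi\big)$.

Then, for all $j$ and $t\le0$,
$$\frac{|z_j^{h_*}(t)|}{h_*}\le\sup_{s\le0}\frac{\|z^H(s)\|_\infty}{H}+\frac{7\sigma}{\sqrt{\cos\gamma}}\ln\frac{2^J\sum_lm_l}{m_j}. \tag{8}$$

*Proof.* Put $\eta=\sqrt{\cos\gamma}/14$ and define, componentwise,
$$v_h=\exp\Big(\frac{\eta z^h}{\sigma h}\Big),\qquad F(h)=\sup_{t\le0}\|v_h(t)\|^2<\infty .$$
We show that $F(h)\le2F(2h)$ for each listed $h$. Iterating this and taking logarithms gives (8) for $z_j^{h_*}$. The same argument for $-z$ then completes the proof.

Fix $h$ and write $v=v_h$, $F=F(h)$ and $\beta=\eta/(\sigma h)$. Convexity gives $v_l-v_j\ge\beta v_j(z_l^h-z_j^h)$, so condition 2 implies
$$m_j\dot v_j+(\mathcal Lv)_j\le\beta b_jv_j. \tag{9}$$
Let $E(t)=v^T\mathcal Lv$ and $Q(t)=\beta\sum_jb_jv_j^2$. By condition 3, $Q\le\eta(F/h+E)$. Multiplying (9) by $v_j$ and summing,
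$$\frac{d}{dt}\|v\|^2+2(1-\eta)E\le\frac{2\eta F}{h}.$$
Choose $t_0$ with $\|v(t_0)\|^2\ge(1-\eta/2)F$. Integration gives
$$\int_{t_0-2h}^{t_0}E\,dt\le\tfrac52\eta F,\qquad \|v(t)\|^2\ge(1-\tfrac52\eta)F\quad\text{for }t\in[t_0-h,t_0].$$
We can therefore choose $t_1\in[t_0-h,t_0]$ with $hE(t_1)\le\frac52\eta F$. Let $\xi=v(t_1)$, a positive vector.

Since $z^{2h}(t)=z^h(t)+z^h(t-h)$, we have the componentwise identity
$$v_{2h}(t)^2=v(t)\,v(t-h).$$
Testing (9) with the fixed vector $\xi$ thus yields
$$\|\xi\|^2-\|v_{2h}(t_1)\|^2=\int_{t_1-h}^{t_1}\sum_jm_j\xi_j\dot v_j\,ds\le\int_{t_1-h}^{t_1}\Big(-\xi^T\mathcal L(s)v(s)+\beta\sum_jb_j\xi_jv_j(s)\Big)ds .$$
By condition 1 and Cauchy–Schwarz, the first term contributes at most
$$\Big(\frac{hE(t_1)}{\cos\gamma}\int_{t_1-h}^{t_1}E\,ds\Big)^{1/2}\le\frac{5\eta F}{2\sqrt{\cos\gamma}} .$$
The second contributes at most
$$\tfrac12\Big(hQ(t_1)+\int_{t_1-h}^{t_1}Q\,ds\Big)\le\eta F(1+\tfrac52\eta)\le\tfrac54\eta F.$$
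Altogether, $F(2h)\ge\|v_{2h}(t_1)\|^2\ge(1-6.25/14)F\ge F/2$. ∎

### B. Bounds for the Secondary Loops

A *$\delta$-history* is a locally Lipschitz solution of (6) on $(-\infty,0]$ such that $\theta^0+x(t)\in\mathcal C$, $x-y$ is bounded, and $\|\tilde P(t)\|_w\le\delta$. By (6), it is globally Lipschitz. For such a solution define
$$Z=\sup_t\|N(x(t))\|_w,\qquad X(h)=\sup_t\frac{\|x^h(t)\|_\infty}{h},\qquad Y(h)=\sup_t\frac{\|y^h(t)\|_\infty}{h}.$$
All three are finite. By (5), the increments satisfy
$$d_i\dot x_i^h+(L_h(t)x^h)_i+c_i(x_i^h-y_i^h)=\tilde P_i^h,\qquad g_i\dot y_i^h=c_i(x_i^h-y_i^h), \tag{10}$$
where $L_h(t)=L(\theta^0+x(t),\theta^0+x(t-h))$. Integrating the second equation of (6) gives
$$y_i(t)=\int_0^\infty\tau_i^{-1}e^{-s/\tau_i}x_i(t-s)\,ds. \tag{11}$$

**Lemma III.2.** Every $\delta$-history satisfies:

(a) $|\tilde p_i|\le\dfrac{g_i}{d_i+g_i}(\delta+Z)w_i$;

(b) $Y(h)\le X(h)\le Y(h)+2\delta/(ch)$ for all $h>0$.

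*Proof.* Part (a) follows from (7), and $Y\le X$ from (11). For the remaining inequality, let $u(t)=\max_ix_i^h(t)$ and $u_0=hY(h)+2\delta/c$. Almost everywhere, $\dot u=\dot x_i^h$ for a maximising index $i$, at which $(L_hx^h)_i\ge0$. Since $w_i\le c_i/c$, (10) gives $\dot u\le-(c_i/d_i)(u-u_0)$. If $u$ ever exceeded $u_0$, it would grow exponentially in backward time, although it is bounded. The bound from below is symmetric. ∎

### C. Boundedness of the Power Injections

**Lemma III.3.** Every $\delta$-history satisfies $Z\le\Lambda\delta$.

*Proof.* It suffices to treat $\delta>0$ and $Z\ge\delta$. Define
$$h_0=\max\Big\{\frac gc,\frac\mu\alpha\Big\},\qquad S=\frac1\mu\Big(\frac{Z}{20\chi^2}+29\Lambda_0\delta\Big).$$

*Step 1: $X(h)\le S$ for all $h\ge h_0$.* Lemmas II.3(a) and III.2(a) give
$$\operatorname{osc}x\le RZ\le\alpha Rh_0Z/\mu,\qquad |x_i-y_i|\le2\chi h_0Z/\mu .$$
So at each time the $2n$ numbers $x_i,y_i$ lie in an interval of length $5\chi\alpha Rh_0Z/\mu$. Their mean, weighted by the masses $d_i,g_i$, moves with speed at most $\delta/\mu$, because $N$ is balanced. Choose $J$ with $200\chi^3\alpha R\le2^J<400\chi^3\alpha R$ and put $H=2^Jh$. Then
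$$Y(H)\le X(H)\le\frac\delta\mu+\frac{Z}{20\chi^2\mu}.$$

Apply Lemma III.1 to $z=(x,y)$, with the masses and Laplacians of (10). Take $b=2\delta w_i$ at bus $i$ and $b=0$ at the controller nodes. Conditions 1 and 2 are immediate. For a vector with bus components $\xi_i$ and controller components $\zeta_i$, (2) gives
$$\mu\sum_iw_i\xi_i^2\le\sum_i\Big(d_i\xi_i^2+2g_i\zeta_i^2+\frac{2g}{c}\,c_i(\xi_i-\zeta_i)^2\Big).$$
Hence condition 3 holds with $\sigma=4\delta/\mu$ at every step size that is at least $g/c$.

The total mass is at most $\chi\mu\sum_iw_i$. If $d\ge g$, we use (8) at the buses. If $d<g$, we use it at the controller nodes and then apply Lemma III.2(b), which adds at most $2\delta/g\le4\delta/\mu$. In both cases the mass ratio in (8) is at most $2\chi\nu$. Thus
$$\mu X(h)\le5\delta+\frac{Z}{20\chi^2}+28\Lambda_0\delta\le\mu S .$$
Comparing both $x(t)$ and $x(t-s)$ with $x(t-s-h_0)$, we deduce
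$$|x_i(t)-x_i(t-s)|\le S(s+2h_0)\qquad\text{for all }s\ge0. \tag{12}$$

*Step 2: the case $h_0=\mu/\alpha$.* By (6), $d_i\dot x_i+g_i\dot y_i+N_i=\tilde P_i$. The average of $N_i$ over $[t-h_0,t]$ therefore has modulus at most $(\delta+\chi\mu S)w_i$. On this interval, (12) shows that $N_i$ differs from its value at $t$ by at most $2L_{ii}\cdot3Sh_0\le6\mu Sw_i$. Hence
$$Z\le\delta+7\chi\mu S. \tag{13}$$

*Step 3: the case $h_0=g/c>\mu/\alpha$.* Here $c<\alpha$. By (11) and (12), $|x_i-y_i|\le S(\tau_i+2h_0)$. Therefore
$$|\tilde p_i|\le3\chi gSw_i,\qquad |\dot y_i|\le3\chi S.$$
With $G=\delta+3\chi\mu S$, it follows that $\|\tilde P-\tilde p\|_w\le G$ and $Y(h)\le G/d$ for all $h$. Let $\Omega=\operatorname{ess\,sup}\|\dot x\|_\infty$. By (6),
$$Z\le G+\chi d\Omega. \tag{14}$$
We claim that
$$d\Omega\le2G+253\chi\Lambda_0\delta. \tag{15}$$

To prove this, we may assume $d\Omega>G$, so that $\operatorname{osc}x\le RZ\le2\chi dR\Omega$. The mean of $x$ weighted by the $d_i$ has speed at most $G/d$. Together with Lemma III.2(b), this gives, for every $H>0$,
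$$X(H)\le\frac Gd+\frac1H\min\Big\{4\chi dR\Omega,\frac{2\delta}{c}\Big\}.$$
Take $H=\min\{16\chi dR,\;8\delta/(c\Omega)\}$. Then $X(H)\le G/d+\Omega/4$.

By (11), $|\dot y_i|\le\Omega$, so $|\dot{\tilde p}_i|\le2\chi c\Omega w_i$. For step sizes $h\le H$ we obtain $|\tilde p_i^h|\le16\chi\delta w_i$, and (10) yields
$$|d_i\dot x_i^h+(L_hx^h)_i|\le18\chi\delta w_i .$$
Lemma III.1 now applies to the buses alone, with $\sigma=18\chi\delta/d$ and mass ratio at most $\chi\nu$. Let $J\ge0$ be the least integer for which $h_*=2^{-J}H\le d/(8\chi\alpha)$. Then $2^J\le256\chi^2\alpha R$, and (8) gives
$$X(h_*)\le\frac Gd+\frac\Omega4+\frac{126\chi\Lambda_0\delta}{d}.$$

It remains to pass from increments to derivatives. Equation (6) implies
$$d_i|\dot x_i(t)-\dot x_i(t-s)|\le\big(2\delta+2(\alpha+\chi c)\Omega s\big)w_i .$$
Averaging over $s\in[0,h_*]$ and using $\alpha+\chi c\le2\chi\alpha$, we find $\Omega\le X(h_*)+2\delta/d+\Omega/4$. Hence $d\Omega\le2G+4\delta+252\chi\Lambda_0\delta$, which proves (15).

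*Step 4: conclusion.* Both (13) and the pair (14), (15) imply
$$Z\le9\chi^2\mu S+254\chi^2\Lambda_0\delta=\tfrac9{20}Z+515\chi^2\Lambda_0\delta .$$
Since $Z$ is finite, $Z\le1000\chi^2\Lambda_0\delta$. ∎

### D. Ultimate Boundedness

The preceding estimates combine into the main result.

**Theorem III.4.** Consider system (1) on a connected network under Assumption II.1, with $\Lambda$, $\Theta$ and $r^*$ as in (3) and (4).

(a) *Region.* Let $0\le\delta\le\rho<r^*/\Lambda$ and let $P^*$ be $\delta$-admissible. If
$$\theta(0)\in\Theta(\rho),\qquad \|p(0)-p^0\|_w\le\rho-\delta,$$
then $\theta(t)\in\Theta(\Lambda\rho)\subset\operatorname{int}\mathcal C$ for all $t\ge0$.

(b) *Ultimate bound.* Let $P^*$ be $\delta$-admissible. Every solution that remains in $\mathcal C$, and in particular every solution in (a), satisfies
$$\limsup_{t\to\infty}\|P_e(\theta(t))-P_e(\theta^0)\|_w\le\Lambda\delta. \tag{16}$$
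Thus $\theta(t)$ approaches $\Theta(\Lambda\delta)$. Moreover, at every bus,
$$\limsup_{t\to\infty}|p_i-p_i^0|\le(\Lambda+1)\delta w_i,\qquad \limsup_{t\to\infty}d_i|\dot\theta_i-\omega^0|\le2(\Lambda+1)\delta w_i .$$

(c) *Converse.* For each $\hat\theta\in\Theta(\delta)$ there is a constant $\delta$-admissible error for which $(\hat\theta+\omega^0t\mathbf 1,\,p^0)$ is a solution. If $\delta>r^*$, there is a constant $\delta$-admissible error for which no solution remains in $\mathcal C$.

*Proof.* (a) We absorb the initial state into the error. For $t\ge0$, subtract $\tilde p_i(0)e^{-t/\tau_i}$ from both $\tilde p_i$ and $\tilde P_i$, and redefine $y_i=x_i-k_i\tilde p_i$ accordingly. Equations (6) still hold, now with $y(0)=x(0)$ and $\|\tilde P\|_w\le\rho$. For $t<0$, set $x=y=x(0)$ and $\tilde P=N(x(0))$. This extends the solution to all past time, with the same bound on $\tilde P$.

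If $\theta(t)\in\mathcal C$ on $[0,T]$, the extension shifted by $T$ is a $\rho$-history. Lemma III.3 then gives $\|N(x(T))\|_w\le\Lambda\rho<r^*$. By (4), $\theta(T)\notin\partial\mathcal C$. Hence the boundary is never reached, and the bound holds for every $T$.

(b) By (7), $x-y$ is bounded for $t\ge0$, so $x$ and $y$ are Lipschitz. Let $t_j\to\infty$ realise the upper limit in (16). Shift the solution in time by $t_j$, and subtract $x_1(t_j)\mathbf 1$ from both $x$ and $y$. Along a subsequence, the shifted solutions converge locally uniformly on $(-\infty,0]$ by the Arzelà–Ascoli theorem, and the shifted errors converge weak-$*$ in $L^\infty$ on bounded intervals.

Passing to the limit in the integral form of (6) produces a $\delta$-history. Lemma III.3 at time $0$ gives (16). The bounds on $p_i$ and $\dot\theta_i$ then follow from (7) and (6).

(c) For the first claim take $\hat P=P^0+P_e(\hat\theta)-P_e(\theta^0)$, which has the same $\omega^0$ and $p^0$ as $P^0$.

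If $\delta>r^*$, multiply a minimiser in (4) by a number slightly larger than one. This gives $\hat\theta$ and $\gamma'$ with
$$\gamma<\|B^T\hat\theta\|_\infty<\gamma'<\pi/2,$$
for which $\hat P$ is still $\delta$-admissible. Apply (b) and Lemma II.3(a) with $(\hat P,\hat\theta,\gamma',0)$ in place of $(P^0,\theta^0,\gamma,\delta)$. Under the error $\hat P$, a solution remaining in $\mathcal C$ would satisfy $B^T\theta(t)\to B^T\hat\theta$, which is impossible. ∎

**Remark III.5.** The largest tolerable amplitude lies between $r^*/\Lambda$ and $r^*$. For $\delta<r^*/\Lambda$, the smallest closed ultimate bound set, modulo $\mathbf 1$, lies between $\Theta(\delta)$ and $\Theta(\Lambda\delta)$. By Lemma II.3(b), any static solvability test, such as those in [11], [12], can supply lower bounds on $r^*$ and hence a certificate for time-varying errors. For $\delta=0$, the solutions in (a) converge to the synchronous state.

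## IV. Examples

### A. Radial Networks

On a tree, deleting line $l$ splits the buses into two parts. Let $W_l$ be the smaller of their total ratings. Let $f_l(\theta)=a_l\sin(B^T\theta)_l$ be the line flow, and put $f_l^0=f_l(\theta^0)$.

**Corollary IV.1.** On a tree,
$$r^*=\min_l\frac{a_l\sin\gamma-|f_l^0|}{W_l},$$
and the solutions in Theorem III.4(a) satisfy $\limsup_{t\to\infty}|f_l-f_l^0|\le\Lambda\delta W_l$. If $\delta W_l>a_l-|f_l^0|$ for some $l$, then some constant $\delta$-admissible error makes the phase differences of every solution unbounded.

*Proof.* The flow $f_l$ is the sum of the injections on the source side of line $l$. Over balanced injection changes of norm at most $r$, its change ranges over exactly $[-rW_l,rW_l]$. The line angles of a tree are independent, so Lemma II.3(b) and (16) give the first two claims.

For the last, choose a balanced $\tilde P$ whose sum on the source side has modulus $\delta W_l$ and the sign of $f_l^0$, with either sign if $f_l^0=0$. The sums of $d_ix_i+g_iy_i$ over the two sides then move in opposite directions, at speeds of at least $\delta W_l+|f_l^0|-a_l>0$. By (7), $x-y$ is bounded, so $\operatorname{osc}x\to\infty$. ∎

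For a uniform path with identical gains, $w_i=1$, $P^0=0$ and fixed $\gamma$, amplitudes of order $a/(n\ln n)$ are therefore tolerated, while some of order $a/n$ are not. By comparison, $\lambda_2$ has order $a/n^2$.

### B. Necessity of the Logarithm

**Theorem IV.2.** There are absolute constants $C_0,n_0$ with the following property. Let $n\ge n_0$, let the gains $d,k,\epsilon>0$ be identical at all buses, and let $w_i=1$, $P^0=0$, $\theta^0=0$. Then there are a path of $n$ buses with $a_{\max}/a_{\min}\le n^{3/2}$, and a continuous error with
$$\sup_t\|P^*(t)\|_\infty\le\frac{C_0\,r^*}{\sin\gamma\,\ln n},$$
for which the solution from $\theta=p=0$ has a line angle tending to infinity.

For these networks and fixed $\gamma$, $\Lambda=O(\ln n)$. The order of $\Lambda$ in Theorem III.4 is thus optimal.

*Proof.* All constants $C$ and $O(\cdot)$ are absolute, and $n$ is large. Number the buses $0,\dots,M$, where $M=n-1$, and write $\tau=k/\epsilon$. Give line $(0,1)$ the strength $a_0=\mu/(6\tau)$, and every other line the strength $a=M^{3/2}a_0$. Corollary IV.1 gives $r^*=a_0\sin\gamma$. Put
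$$J=\lfloor\log_4(\sqrt M/3)\rfloor,\qquad \eta=\frac{4a_0}{J},\qquad T=\frac{\mu M^2}{a}=6\tau\sqrt M .$$
We construct the trajectory first and then show that it requires only $P^*=O(\eta)$.

For a function $\phi$ with $\phi(0)=0$, let $\mathcal D\phi=d\dot\phi+p$, where $k\dot p=\dot\phi-\epsilon p$ and $p(0)=0$. A trajectory $\theta$ starting at zero solves (1) with $P^*=\mathcal D\theta+P_e(\theta)$. Solving the equation for $p$, and using $1/k\le6a_0$, gives
$$|\mathcal D\phi|\le d\sup|\dot\phi|+12a_0\sup|\phi|,\qquad |\mathcal D\phi-\mu\dot\phi|\le\mu\tau\sup|\ddot\phi|. \tag{17}$$
The second bound assumes $\dot\phi(0)=0$.

*The profile.* Let $Q_l=[-2^{-l},2^{-l}]\times[-4^{-l},4^{-l}]$. Fix a smooth function $\Phi(\xi,s)$ that is even in $\xi$, supported in $[-\frac34,\frac34]^2$, and equal to $s+\xi^2/2$ on $Q_1$. Define
$$\Psi(\xi,s)=\sum_{l=0}^{J-1}4^{-l}\Phi(2^l\xi,4^ls),\qquad |s|\le1,$$
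and extend it with period $2$ in $s$. Term $l$ vanishes outside $Q_l$ and equals $s+\xi^2/2$ on $Q_{l+1}$. At each point, at most one term is of neither kind. Consequently
$$|\Psi_s-\Psi_{\xi\xi}|\le C,\qquad -C\le\Psi_s\le J+C,\qquad \Psi_s=J\ \text{ on }Q_J .$$
Summing geometric series also gives $|\Psi_\xi|\le C$, $|\Psi_{\xi\xi\xi}|\le C2^J$ and $|\Psi_{ss}|\le C4^J$. Set
$$\vartheta_j(t)=\frac{\eta T}{\mu}\,\Psi\Big(\frac{j-1/2}{M},\frac tT-1\Big),\qquad 0\le j\le M+1 .$$
These functions vanish near $t=0$, and $\vartheta_0=\vartheta_1$, $\vartheta_M=\vartheta_{M+1}=0$. Since $4^J\tau\le T$ and $2^J\le M$, (17) and Taylor's formula give, for $1\le j\le M$,
$$\mathcal D\vartheta_j=\eta\Psi_s+O(\eta),\qquad a(\vartheta_{j+1}-2\vartheta_j+\vartheta_{j-1})=\eta\Psi_{\xi\xi}+O(\eta). \tag{18}$$
In particular, $I=\mathcal D\vartheta_1$ satisfies $-a_0/2\le I\le5a_0$ at all times. In each period, $I\ge3a_0$ throughout a window of length $2\cdot4^{-J}T\ge6\mu/a_0$.

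*The weak line slips.* Set $\theta_1=\vartheta_1$ and $\theta_0=\theta_1-\psi$, where $\mathcal D\psi=I-a_0\sin\psi$ and $\psi(0)=0$. Then $P_0^*=0$. As in (6), the equation for $\psi$ reads
$$d\dot\psi+\frac{\psi-\zeta}{k}=I-a_0\sin\psi,\qquad g\dot\zeta=\frac{\psi-\zeta}{k},\qquad \zeta(0)=0 .$$
The forcing $I-a_0\sin\psi$ has modulus at most $6a_0$. Hence (7) gives $|\psi-\zeta|\le1$ and $d|\dot\psi|\le12a_0$.

Because $I>-a_0$, each quadrant $\{\psi,\zeta\ge2\pi m-\pi/2\}$, $m\in\mathbb Z$, is forward invariant. During each window, $(d\psi+g\zeta)/\mu$ increases by at least $12$. Thus $\min\{\psi,\zeta\}$ increases by at least $11>2\pi$, and the state enters the next quadrant. It follows that $\psi\to\infty$.

*The errors are small.* We spread the flow $f=a_0\sin\psi$ of the weak line over the path by setting
$$\theta_j=\vartheta_j+e_j,\qquad e_j=\frac fa\sum_{l=1}^{j-1}\Big(1-\frac lM\Big),\qquad 1\le j\le M .$$
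We have $|e_j|\le M^{-1/2}$ and $d|\dot e_j|\le12a_0M^{-1/2}$. By (17), $\mathcal De_j=O(\eta)$.

The angles across the strong lines are $O(M^{-1/2}/J)$. Replacing their sines by the angles therefore changes each flow by $O(a_0/J^3)=O(\eta)$. For $1\le j\le M$, including both endpoints, this gives
$$P_{e,j}(\theta)=-a(\vartheta_{j+1}-2\vartheta_j+\vartheta_{j-1})+\frac fM+O(\eta).$$
By (18), $P_j^*=\eta(\Psi_s-\Psi_{\xi\xi})+O(\eta)=O(a_0/\ln n)$. ∎

### C. Comparison with the Modal Condition

Consider the hypercube $\{0,1\}^q$, with $q$ even and $n=2^q$, identical gains and $w_i=1$. Give the lines in direction $j$ the strength $1+2^{-j}$. The Laplacian eigenvectors are the Walsh functions $u_K(b)=(-1)^{\sum_{j\in K}b_j}$, $K\subset\{1,\dots,q\}$. Their eigenvalues $\lambda_K=2\sum_{j\in K}(1+2^{-j})$ are distinct and at most $3q$.

Take $P^0=0$, $\theta^0=0$ and $\gamma=\pi/3$. Lemma II.3(a) gives $r^*\ge1/(2+\ln n)$. Theorem III.4 therefore covers all errors up to an amplitude of order $1/\ln^2n$.

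Now take the constant error
$$P_b^*=\delta(-1)^{b_1b_2+\dots+b_{q-1}b_q},$$
for which $|u_K^TP^*|/n=\delta/\sqrt n$ for every $K$. In the notation of [4], suppose that the contractivity condition $T(\bar z)<\bar z$ holds. Let $\phi=|B^TV_\theta|\bar z$, omitting the two zero columns.

In the eigenvector formula of [4], the two angle coefficients belonging to $\lambda_K$ have moduli summing to $R_K/\lambda_K$, where $R_K$ is the square root appearing in the corresponding eigenvalues. The matching rows of $T$ carry the factor $1/R_K$. Contractivity thus implies, componentwise,
$$\phi\ge\sum_{K\ne\emptyset}\frac{|B^Tu_K|}{n\lambda_K}\Big(|u_K^TB\,\mathrm{diag}(a_l)|\,\frac{\phi^3}{6}+|u_K^TP^*|\Big).$$
Let $\phi_*$ be the least entry of $\phi$ among the $n/2$ lines in direction $1$. Keeping only those lines and the $n/2$ sets $K\ni1$, we obtain
$$\phi_*\ge\frac{n}{3q}\Big(\frac{\phi_*^3}{6}+\frac{\delta}{\sqrt n}\Big).$$
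Hence $\phi_*^2\le18q/n$ and $\delta<13\,q^{3/2}/n$. On this family, Theorem III.4 enlarges the amplitude certified in [4] by a factor of order at least $n/(\ln n)^{7/2}$.

## V. Conclusions

For lossless microgrids with constant voltages, droop control and leaky integral secondary loops, the static power flow determines both the tolerable amplitude of arbitrary load fluctuations and the ultimate bound, up to the factor (3). This holds on every connected network, for trajectories starting in an explicit region and a fixed angle limit below $\pi/2$. For identical inverters the factor is logarithmic and independent of the gains, and its order in $n$ is attained on paths. It remains open whether the spread of the line strengths can be removed from the logarithm, what the best dependence on $\chi$ and $\gamma$ is, and how far the numerical constant can be reduced.
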